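# A Short Analysis of Wavelet-based Restarts for Non-stationary Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian et al. (2024) bound the dynamic regret of a single online learner that is restarted by a wavelet test. Their analysis passes through an oracle inequality for soft thresholding and the minimax theory of wavelet shrinkage. We give an elementary proof with the same rate and failure probability, for every smoothness order and every dimension. It uses only two properties of the transform: a Parseval identity and bounded overlap of supports. One application of Hölder's inequality then serves to count the restarts, bound the error between restarts, and sum the regret.

Two details of the printed algorithm need repair. We enlarge the threshold by a factor of order $\sqrt{\log T}$, and we recenter each window before padding it. We show that the theorem is false if either detail is left as printed.

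## 1. Introduction

In online convex optimization, a learner picks $\theta_t\in\Theta\subseteq\mathbb R^d$ at each of $T$ rounds and pays $f_t(\theta_t)$. When the environment drifts, the learner is compared with a moving sequence $u_1,\dots,u_T$. Qian et al. (2024) consider the case where a noisy copy of $u_t$ is revealed after each round. They run one learner and restart it when the thresholded wavelet coefficients of the observations become large. Their main result (their Theorem 2, which rests on their Theorem 1) is the dynamic regret bound

$$
\widetilde{\mathcal O}\Big(\max\Big\{T^{\frac{k+2}{2k+3}}(P_T^k)^{\frac1{2k+3}},\ \sqrt T\Big\}\Big),
$$

where $P_T^k$ is the $k$-th order path length of the comparators.

The hard step is to show that the comparators stay close to a polynomial while the test is silent. The existing proof compares soft thresholding with the best offline estimator and then quotes the minimax rate of Donoho & Johnstone (1998).

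This paper proves both theorems without that detour. A silent test makes every true coefficient small. Each coefficient is also controlled by the variation of the comparators on its own support. Since the supports overlap only $\mathcal O(\log T)$ times, the geometric mean of these two bounds sums to the required rate. The argument needs no function spaces, no choice of resolution level, and no auxiliary partition.

**Related Work.** The closest analyses are those of Baby & Wang (2019; 2020), on which Qian et al. build. Recentering and the logarithmic threshold already appear in their algorithms. We also keep their way of counting restarts through the shrinkage property of soft thresholding (Donoho, 1995). What we replace is the error bound between restarts, which they derive from minimax theory.

Other routes to such rates concern different algorithms. These include expert aggregation (Baby et al., 2021; Chatterjee & Goswami, 2022), pointwise wavelet denoising for $k=0$ (Baby et al., 2025), and reductions to interval or switching regret (Wang et al., 2026a;b). They do not analyze the intervals chosen by this test.

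Our tools are classical. Bounding an error by interpolating between multiscale coefficients and smoothness goes back to Nemirovski (1985); see also Grasmair et al. (2015) and del Álamo et al. (2018). Lemma 2 is a finite inequality of this kind, proved by the $\ell_p$ argument familiar from nonlinear approximation (DeVore, 1998). Superadditive interval functions come from Birman & Solomyak (1967). Lemma 1(a) is a standard discrete Taylor bound; compare Chatterjee (2024, Lemma D.1). Our contribution is to reduce the whole restart analysis, including padding and edge effects, to an overlap count.

**Organization.** Section 2 fixes the setting. Section 3 describes the algorithm and states the results, and Section 4 concludes. Appendix A recalls the wavelet matrix, and Appendix B gives all proofs.

## 2. Performance Measure

Fix $T\ge2$ and an integer $k\ge0$. Let $\Theta$ have Euclidean diameter at most $\Gamma$. For comparators $u_t\in\Theta$, written $\mathring{\mathbf u}_t$ by Qian et al., the *underlying dynamic regret* is

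$$
\mathbf{Reg}_T^{\mathbf d}=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u_t)\big).
$$

**Assumption 1** (observation model). *After round $t$ the learner sees $\widetilde u_t=u_t+\xi_t$. The noise $\xi_t$ has mean zero given the past and satisfies $\frac1d\|\xi_t\|_2^2\le\sigma^2$, where $\sigma>0$ is known.*

This is the observation model of Qian et al., with unbiasedness read conditionally. It includes independent noise, which the results they cite assume. Their proof also uses the bounded domain (see their Lemma 5).

**Non-stationarity Measure.** For an interval $I\subseteq[T]$, let $u_I$ be the $|I|\times d$ matrix with rows $u_t$, $t\in I$. Let $D$ take differences of consecutive rows, and let $\|\cdot\|_1$ be the entrywise norm. Put

$$
V_I=\|D^{k+1}u_I\|_1,\qquad P_I^k=|I|^kV_I,\qquad P_T^k=P_{[T]}^k,
$$

with $V_I=0$ if $|I|\le k+1$.

Throughout, "polynomial" means a polynomial in $t$ of degree at most $k$ in each coordinate. Let $\pi_I$ be a least-squares polynomial fit to $u_I$. The *comparator gap* and its Euclidean counterpart are

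$$
C_I^k=\sum_{t\in I}\|u_t-\pi_I(t)\|_1,\qquad
E_I=\Big(\sum_{t\in I}\|u_t-\pi_I(t)\|_2^2\Big)^{1/2}.
$$

All our bounds are expressed through one interval function:

$$
p=\frac2{2k+3},\qquad
\Phi(I)=|I|^{1-p}\,V_I^{\,p}=|I|^{\frac1{2k+3}}(P_I^k)^{\frac2{2k+3}}. \tag{1}
$$

These quantities are zero for the empty interval. The notation $\widetilde{\mathcal O}$ hides powers of $\log T$ and treats $k,d,\sigma,\Gamma$ as constants.

## 3. Wavelet-based Framework

We first describe the detector and the transform it uses, and then state the guarantees.

### 3.1. Detection Module

For each window length $n\le T$, fix a matrix $A_n$ with $n$ columns and at most $2T$ rows. Let $\delta_\gamma(x)=\operatorname{sign}(x)\max\{|x|-\gamma,0\}$, applied entrywise.

> **Algorithm 1** (detection and restart; Qian et al., 2024).
>
> **Input:** a threshold $\gamma$ and an online algorithm $\mathcal A$. Set $s=1$.
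>
> For $t=1,\dots,T$:
> 1. Play the decision $\theta_t$ of $\mathcal A$, observe $\widetilde u_t$, and update $\mathcal A$.
> 2. If $\|\delta_\gamma(A_{t-s+1}\widetilde u_{[s,t]})\|_{\mathrm F}>\gamma$, restart $\mathcal A$ and set $s=t+1$.

The test follows the prediction, as Qian et al. specify in their Appendix B.1. The restarts divide $[T]$ into nonempty intervals $I_1,\dots,I_M$.

### 3.2. Wavelet Operator

**Definition 1.** *The transform $(A_n)$ is **$L$-local** if the following hold for every $n$.*

- **(P)** *For each $x\in\mathbb R^n$, $\|A_nx\|_2$ equals the Euclidean distance from $x$ to the polynomial sequences.*
- **(O)** *Each row $a_j$ of $A_n$ vanishes outside an interval $J_j\subseteq[n]$, possibly empty, and each point lies in $J_j$ for at most $L$ indices $j$.*

Property (P) is the identity that Qian et al. use in their Eq. (23). Property (O) expresses the locality behind their streaming update: one sample affects few coefficients.

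By (P), $A_n$ annihilates polynomials and does not increase norms. Hence

$$
\text{every row of }A_n\text{ is orthogonal to polynomials and has norm at most }1. \tag{2}
$$

The Cohen–Daubechies–Jawerth–Vial (CDJV) wavelets give such a transform. Let $Q_n$ subtract the least-squares polynomial from a sequence. Let $Z_n$ append zeros up to the least power of two $N\ge n$. Let $W_N$ be the CDJV matrix with $k+1$ vanishing moments.

**Proposition 1.** *The transform $A_n=W_NZ_nQ_n$ is $L$-local with $L=10(k+1)\log_2(2T)$.*

Qian et al. take $\gamma=4\sigma$ and argue that $Q_n$ can be omitted. The next result shows that neither choice can be kept. Part (c) covers the other reading of their "implicit padding", in which unfinished coefficients are set to zero.

**Proposition 2** (the repairs are needed). *Let $k=0$ and $d=1$, so that $W_N$ is the Haar matrix. There are instances satisfying Assumption 1 and Requirement 1 below with the following properties.*

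*(a) If $\gamma$ does not depend on $T$, then $P_T^0=0$ but $\mathbf{Reg}_T^{\mathbf d}=M=\Omega(T)$ almost surely, with or without recentering.*

*(b) If $A_n=W_NZ_n$, then $P_T^0=0$ but $\mathbf{Reg}_T^{\mathbf d}=M\ge T/(16\gamma^2+5)$.*

*(c) If only detail coefficients with fully observed support are kept, then $P_T^0=1$ and $M=1$, but $C_{[T]}^0=\Omega(T)$ for infinitely many $T$.*

**Remark 1** (cost of recentering). Let $X$ be the $n\times(k+1)$ matrix of monomials, and let $X\widehat\beta$ be the polynomial fit to the observations. Then $A_n\widetilde u=W_NZ_n\widetilde u-(W_NZ_nX)\widehat\beta$. The proof of Proposition 1 shows that the correction has at most $L$ nonzero rows. Moreover, $\widehat\beta$ can be computed from the running sums $X^\top X$ and $X^\top\widetilde u$. Recentering therefore changes only $\mathcal O(\log T)$ coefficients per coordinate. ¶

### 3.3. Theoretical Analysis

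Set

$$
\gamma=4\sigma\sqrt{d\log(dT)},\qquad
K=2^{k+1}\sqrt L\,\big(3\gamma\sqrt d\big)^{1-p/2}+\big(2^k\Gamma\big)^{1-p/2}. \tag{3}
$$

For the transform of Proposition 1, both $K$ and $1/\gamma$ are $\widetilde{\mathcal O}(1)$.

**Theorem 1** (detection guarantee). *Under Assumption 1, run Algorithm 1 with an $L$-local transform and the threshold (3). With probability at least $1-2/T$,*

$$
M\le1+\gamma^{-p}\,\Phi([T])=1+\gamma^{-p}\,T^{\frac1{2k+3}}(P_T^k)^{\frac2{2k+3}},
$$

*and every $I\in\{I_1,\dots,I_M\}$ satisfies*

$$
E_I\le K\sqrt{\Phi(I)},\qquad
C_I^k\le K\sqrt{d\,|I|\,\Phi(I)}=K\sqrt d\;|I|^{\frac{k+2}{2k+3}}(P_I^k)^{\frac1{2k+3}}.
$$

The condition on the base learner is that of Qian et al., with its constant named.

**Requirement 1.** *On each interval $I$ on which it runs, $\mathcal A$ satisfies*

$$
\sum_{t\in I}\big(f_t(\theta_t)-f_t(u_t)\big)\le c\,\big(\sqrt{|I|}+C_I^k\big).
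$$

**Theorem 2** (dynamic regret). *In the setting of Theorem 1, let $\mathcal A$ satisfy Requirement 1. With probability at least $1-2/T$,*

$$
\mathbf{Reg}_T^{\mathbf d}\le c\sqrt T+c\,\big(\gamma^{-p/2}+K\sqrt d\big)\,T^{\frac{k+2}{2k+3}}(P_T^k)^{\frac1{2k+3}}.
$$

*For the transform of Proposition 1, this is $\widetilde{\mathcal O}\big(\max\{T^{\frac{k+2}{2k+3}}(P_T^k)^{\frac1{2k+3}},\sqrt T\}\big)$.*

**Remark 2** (curved losses). For exp-concave and strongly convex losses, Qian et al. require interval regret at most $c\,(1+\sum_{t\in I}\|u_t-\pi_I(t)\|_1^2)$. This is at most $c\,(1+dE_I^2)$. Theorem 1 and Lemma 1(b) then give

$$
\mathbf{Reg}_T^{\mathbf d}\le c+c\,(\gamma^{-p}+dK^2)\,T^{\frac1{2k+3}}(P_T^k)^{\frac2{2k+3}},
$$

which implies their Theorem 6 for the repaired algorithm. ¶

**Remark 3** (what is removed). Lemma 2 below replaces both the oracle inequality and the minimax theorem (Lemmas 8 and 9 of Qian et al.). Padding needs no estimate of its own. Baby & Wang (2020) avoid zero padding because it inflates higher-order variation, but we never measure the variation of a padded sequence. The few rows affected by padding are simply counted in $L$. ¶

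## 4. Conclusion

The guarantees of the wavelet restart rule follow from a Parseval identity and an overlap count. The proof has explicit constants and applies to any transform with these two properties. We have not revisited the running-time theorem or the label shift applications of Qian et al.

## A. Background: CDJV Wavelets

Only Proposition 1 uses the following facts about the discrete CDJV transform (Cohen et al., 1993; Daubechies, 1992). Write $r=k+1$.

1. The $N\times N$ matrix $W_N$, whose rows are the basis vectors, is orthogonal.
2. It has fewer than $4r$ *scaling rows*. The other rows form at most $\log_2N$ levels, and each level has at most $2r$ *edge rows*.
3. The remaining *interior rows* of level $\ell$ are translates of one discrete Daubechies wavelet by distinct multiples of $2^\ell$. Each is orthogonal to polynomials and is supported on a subinterval of $[N]$ of length at most $2r\,2^\ell$.

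If $N$ is too small to admit a level, $W_N$ is the identity and all its rows are scaling rows. By item 3, each point lies in at most $2r$ interior supports per level. We need no moment conditions on the edge rows.

## B. Proofs

### B.1. Two Deterministic Lemmas

**Lemma 1.**

*(a) Every interval $J$ satisfies $E_J^{\,p}\le\Phi(J)$.*

*(b) If intervals $J_j\subseteq I$ cover each point at most $L$ times, then $\sum_j\Phi(J_j)\le L\,\Phi(I)$.*

*Proof.* (a) Let $m=|J|$. If $m\le k+1$, then $E_J=0$. Otherwise, subtract from $u_J$ the polynomial that interpolates its first $k+1$ rows, and call the remainder $R$.

For $0\le i\le k$, the first row of $D^iR$ is zero, so its rows are partial sums of the rows of $D^{i+1}R$. Since $D^{k+1}R=D^{k+1}u_J$, the rows of $D^kR$ have Euclidean norm at most $V_J$. Each of the $k$ further summations costs a factor of at most $m$. Hence $E_J\le\|R\|_{\mathrm F}\le m^{k+1/2}V_J$. Raise this to the power $p$ and use $(k+\frac12)p=1-p$.

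(b) Each round of $I$, and each row of $D^{k+1}u_I$, is counted by at most $L$ of the intervals. By Hölder's inequality,

$$
\sum_j|J_j|^{1-p}V_{J_j}^{\,p}
\le\Big(\sum_j|J_j|\Big)^{1-p}\Big(\sum_jV_{J_j}\Big)^p
\le(L|I|)^{1-p}(LV_I)^p=L\,\Phi(I).\qquad\square
$$

**Lemma 2.** *Let the transform be $L$-local, and let $\alpha_j\in\mathbb R^d$ be the rows of $A_{|I|}u_I$. If $\|\alpha_j\|_2\le b$ for all $j$, then $E_I^2\le L\,b^{2-p}\,\Phi(I)$.*

*Proof.* Index the columns of $A_{|I|}$ by $I$. By (2) and (O),

$$
\alpha_j=\sum_{t\in J_j}a_j(t)\big(u_t-\pi_{J_j}(t)\big).
$$

Since $\|a_j\|_2\le1$, the Cauchy–Schwarz inequality gives $\|\alpha_j\|_2\le E_{J_j}$. Now apply (P) to each column, followed by the two parts of Lemma 1:

$$
E_I^2=\sum_j\|\alpha_j\|_2^2
\le b^{2-p}\sum_jE_{J_j}^{\,p}
\le b^{2-p}\sum_j\Phi(J_j)
\le L\,b^{2-p}\,\Phi(I).\qquad\square
$$

### B.2. Proof of Theorem 1

We use the Azuma–Hoeffding inequality (Azuma, 1967). It states that martingale differences with $|X_t|\le c_t$, for constants $c_t$, satisfy

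$$
\Pr\Big(\Big|\sum_tX_t\Big|>\gamma\Big)\le2\exp\Big(-\frac{\gamma^2}{2\sum_tc_t^2}\Big).
$$

Each coordinate of $\xi_t$ is bounded by $\sigma\sqrt d$, and each row of $A_n$ has norm at most $1$. For a fixed interval $I$, a given entry of $A_{|I|}\xi_I$ therefore exceeds $\gamma$ in absolute value with probability at most $2e^{-\gamma^2/(2d\sigma^2)}=2(dT)^{-8}$. Over all intervals there are at most $2dT^3$ entries. Thus, with probability at least $1-2/T$,

$$
\text{for every interval }I,\text{ all entries of }A_{|I|}\widetilde u_I-A_{|I|}u_I\text{ lie in }[-\gamma,\gamma]. \tag{4}
$$

This event covers the random intervals chosen by the algorithm. We assume it from now on.

**Step 1. Count the intervals.** If $|y-x|\le\gamma$, then $|\delta_\gamma(y)|\le|x|$. So when the test fires on $I$, (4) and (P) give

$$
\gamma<\|\delta_\gamma(A_{|I|}\widetilde u_I)\|_{\mathrm F}\le\|A_{|I|}u_I\|_{\mathrm F}=E_I.
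$$

By Lemma 1(a), $\Phi(I)>\gamma^p$. The test fires on the disjoint intervals $I_1,\dots,I_{M-1}$, so Lemma 1(b) with overlap one yields $(M-1)\gamma^p\le\Phi([T])$.

**Step 2. Bound the error before the last round.** Let $I=[s,e]$ be one of $I_1,\dots,I_M$. If $|I|\le k+1$, then $E_I=C_I^k=0$ and we are done.

Otherwise, put $I'=[s,e-1]$. The test did not fire on $I'$, so every entry of $A_{|I'|}\widetilde u_{I'}$ is at most $2\gamma$ in absolute value. By (4), every entry of $A_{|I'|}u_{I'}$ is at most $3\gamma$ in absolute value. Lemma 2 and $\Phi(I')\le\Phi(I)$ give

$$
E_{I'}\le\sqrt L\,\big(3\gamma\sqrt d\big)^{1-p/2}\sqrt{\Phi(I)}. \tag{5}
$$

**Step 3. Add the last round.** Put $R_t=u_t-\pi_{I'}(t)$ for $t\in I$, and let $\Delta$ be the last row of $D^{k+1}u_I$. Since $D^{k+1}$ annihilates polynomials,

$$
\Delta=R_e+\sum_{i=1}^{k+1}(-1)^i\binom{k+1}{i}R_{e-i}.
$$

Each $R_{e-i}$ in the sum has norm at most $E_{I'}$. Hence $\|R_e\|_2\le\|\Delta\|_2+(2^{k+1}-1)E_{I'}$, and

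$$
E_I\le E_{I'}+\|R_e\|_2\le2^{k+1}E_{I'}+\|\Delta\|_2. \tag{6}
$$

By definition, $\|\Delta\|_2\le V_I$. Also $\|\Delta\|_2\le2^k\Gamma$, because $\Delta$ is a $k$-th difference of increments of norm at most $\Gamma$. Therefore

$$
\|\Delta\|_2\le(2^k\Gamma)^{1-p/2}\,V_I^{\,p/2}\le(2^k\Gamma)^{1-p/2}\sqrt{\Phi(I)}.
$$

Substituting this and (5) into (6) gives $E_I\le K\sqrt{\Phi(I)}$. Finally, $C_I^k\le\sqrt{d|I|}\,E_I$ by the Cauchy–Schwarz inequality. $\square$

### B.3. Proof of Theorem 2

On the event of Theorem 1, sum Requirement 1 over the intervals. The Cauchy–Schwarz inequality and Lemma 1(b) give

$$
\mathbf{Reg}_T^{\mathbf d}
\le c\sum_{i=1}^M\sqrt{|I_i|}\,\Big(1+K\sqrt{d\,\Phi(I_i)}\Big)
\le c\sqrt{TM}+cK\sqrt{d\,T\,\Phi([T])}.
$$

Theorem 1 gives $\sqrt M\le1+\gamma^{-p/2}\sqrt{\Phi([T])}$. By (1), $\sqrt{T\,\Phi([T])}=T^{\frac{k+2}{2k+3}}(P_T^k)^{\frac1{2k+3}}$. The claim follows. $\square$

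### B.4. Proof of Proposition 1

The matrix $A_n$ has $N\le2T$ rows. Both $W_N$ and $Z_n$ preserve norms, so $\|A_nx\|_2=\|Q_nx\|_2$. This is (P).

Since $Q_n$ is symmetric, each row of $A_n$ is obtained by restricting a row of $W_N$ to $[n]$ and applying $Q_n$. There are three cases.

- An interior row supported inside $[n]$ is orthogonal to polynomials, so $Q_n$ leaves it unchanged. Take $J_j$ to be its support interval. These intervals cover each point at most $2r\log_2N$ times.
- An interior row supported outside $[n]$ becomes zero. Take $J_j=\emptyset$.
- For every other row, take $J_j=[n]$. These are the scaling rows, the edge rows, and the interior rows whose support interval contains both $n$ and $n+1$. There are at most $4r+4r\log_2N$ of them.

The total overlap is at most $4r+6r\log_2N\le10r\log_2(2T)$. This is (O). $\square$

### B.5. Proof of Proposition 2

Take $\Theta=[0,1]$. For (a) and (b), let $u_t=1$ and $f_t(\theta)=|\theta-1|$ for all $t$. Let $\mathcal A$ play $0$ on its first round after each start, and $1$ afterwards. Then Requirement 1 holds with $c=1$, we have $P_T^0=0$, and the regret equals $M$.

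(a) Let the $\xi_t$ be independent and uniform on $\{-\sigma,\sigma\}$. Fix a power of two $m\ge2$ with $\sigma\sqrt m>2\gamma$, and split the rounds after each start into blocks of length $m$.

With probability $2^{-m}$, the noise in a block is $+\sigma$ on its first half and $-\sigma$ on its second. The Haar coefficient of that block then has magnitude $\sigma\sqrt m$, with or without recentering. The test therefore fires by the end of the block.

On an infinite run, the interval lengths are thus independent and identically distributed, with mean at most $m2^m$. By the strong law of large numbers, $M/T$ converges almost surely to a positive constant.

(b) Let the noise be zero. Choose a power of two $m$ with $8\gamma^2+2\le m<16\gamma^2+4$. A window of $m+1$ ones is padded to length $2m$. Its coarsest detail coefficient is $(m-1)/\sqrt{2m}>2\gamma$, so the test fires. Every interval therefore has length at most $m+1\le16\gamma^2+5$.

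(c) Let the noise and the losses be zero, and let $T=2m-1$ with $m\ge2$ a power of two. Set $u_t=0$ for $t\le m$ and $u_t=1$ afterwards, so that $P_T^0=1$. The sequence is constant on every dyadic interval contained in $[T]$, so the test never fires. However,

$$
C_{[T]}^0=\frac{2m(m-1)}{2m-1}\ge\frac{T-1}2.\qquad\square
$$
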